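# A Short Proof of Provable Watermarking for Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset that is poisoned for its own protection should carry a mark that authorized users can read. Zhu, Yu and Gao showed that such a mark can be detectable while the poison stays effective. They use length $\Theta(\sqrt d/\epsilon_w)$ when the mark is added after poisoning, and length between $\Theta(1/\epsilon_w^2)$ and $O(\sqrt d/\epsilon_p)$ when the two are made together. We prove this theorem from two applications of Hoeffding's inequality and one Lipschitz estimate, with no VC theory and no Rademacher complexity. One argument covers both schemes. It shows that length $\Omega(1/\epsilon_w^2)$ suffices in both, and that detection on the whole distribution needs no lower bound on the sample size. We also correct a constant in the original detection bounds.

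## 1 Introduction

Data poisoning alters training examples in order to control the models trained on them. Data owners now use it defensively, to make their data unlearnable [2, 3] or to trace its use [4]. An authorized user then needs a reliable way to tell that an example has been altered.

Zhu, Yu and Gao [1] propose to add a watermark that is read by an inner product with a secret key. Their main theorem says that, for the lengths above, *post-poisoning* and *poisoning-concurrent* watermarking both have two properties.

- **Detectability.** A single key separates watermarked from clean data on most of a dataset or distribution.
- **Utility.** A network trained on the watermarked data still fits the poisoned distribution, up to small error terms.

Their proof of detectability treats each scheme separately. It moves from one example to a finite sample by McDiarmid's inequality and a Chernoff bound, and from the sample to the distribution by VC theory. Their proof of utility combines a translation argument for minimizers, concentration over the key, and a quoted Rademacher bound for deep networks. We know of no other proof.

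We replace these steps by two observations. In Section 4, we let the key vanish outside the watermarked coordinates in both schemes. A random key is then unlikely to fail on any fixed point, and averaging gives one key that works on most of any distribution. In Section 5, we observe that the networks of [1] vary by $O(1/\sqrt d)$ over the entire data cube. As soon as the watermark is long enough to be detected, the error term of [1] already allows for that much variation. We may therefore replace the network by a constant, and only the frequency of the labels has to be estimated.

The main theorem is Theorem 5.3, and its complete proof occupies Appendices A.1 and A.2. The utility bounds of [1] are also stated for watermarks too short to meet the detection condition. Proposition 5.6 covers these by a known method, and the main theorem does not depend on it.

One correction is needed. The numerical detection thresholds printed in [1] are false for the key used there. We recover the printed lengths and gaps by moving the thresholds by a number computed from the key. Without this shift the theorem still holds, at the cost of a factor of four in the length (Remark 4.2).

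## 2 Related Work

**Data Poisoning.** Availability attacks lower test accuracy [2, 3, 5], and backdoor attacks plant a trigger [6]. As in [1], we consider bounded perturbations that leave the labels unchanged.

**Watermarking.** The two schemes, the network model and the theorem are due to [1]. Adding a pseudorandom pattern and detecting it by correlation is classical [7, 8, 9], as is removing the mean of the host signal before correlating. A key supported on the watermarked coordinates is used in [1] for the concurrent scheme. We use it for the other scheme too.

**Generalization.** Xu and Mannor [10] bound the generalization gap by partitioning the sample space into cells on which the loss is nearly constant. Our Theorem 5.2 is their idea with one cell per label. What we add is that this crude partition already gives the bound of [1]. The proof of Proposition 5.6 is the peeling argument of Golowich, Rakhlin and Shamir [11], based on the contraction principle [12]. The version with biases that [1] quotes is due to Wen et al. [13].

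## 3 Preliminaries

### 3.1 Data Poisoning

A poison $\delta^p$ with $\|\delta^p\|_\infty\le\epsilon_p$ turns an example $(x,y)$ into $(x',y)$, where $x'=x+\delta^p$. It may be random and may depend on the example. Following [1], both $x$ and $x'$ lie in $[0,1]^d$. Let $\mathcal D'$ be the law of $(x',y)$.

**Goal.** For a loss $\mathcal L$, write $\mathcal R(\mathcal D',F)=\mathbb E\,\mathcal L(F(x'),y)$, and write $\widehat{\mathcal R}(S,F)$ for the average loss on a dataset $S$. The attack has its own objective $\mathcal R^{\rm poi}(F)$. The distribution $\mathcal D'$ is *$(\lambda,\mu)$-effective* if $\mathcal R(\mathcal D',F)\le\mu$ implies $\mathcal R^{\rm poi}(F)\le\lambda$.

### 3.2 Watermarking

**The two schemes.** Fix a set $\mathcal W\subset[d]$ of $q\ge1$ coordinates, its complement $\mathcal P$, and a budget $0<\epsilon_w\le1$. The released point is $u+\delta^w$, where

$$u=x+\delta^p\quad\text{(post-poisoning)},\qquad u=x+\delta^p|_{\mathcal P}\quad\text{(poisoning-concurrent)}.$$

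In both cases $u\in[0,1]^d$.

**Watermark and key.** Let $\zeta_j$ be independent uniform signs for $j\in\mathcal W$, and let $\zeta_j=0$ otherwise. The key is drawn independently of $(x,u)$. Put

$$\delta^w=\epsilon_w\zeta,\qquad s(z)=\zeta^Tz-\tfrac12\zeta^T\mathbf 1 .$$

Comparing $s(z)$ with a threshold is the same as comparing $\zeta^Tz$ with a shifted threshold. The watermark raises the score by a fixed amount:

$$s(u+\delta^w)=s(u)+q\epsilon_w. \tag{1}$$

## 4 Soundness of Watermarking

The results of this section hold for both schemes. They are proved in Appendix A.1.

### 4.1 Sample-wise Version

**Theorem 4.1** (Sample-wise watermarking). *Let $\omega\in(0,1)$ and $t=\sqrt{\frac q2\log\frac1\omega}$. For any $x$ and $u$ independent of the key, not necessarily from the same example,*

$$\mathbb P\big(s(x)<t\big)>1-\omega,\qquad \mathbb P\big(s(u+\delta^w)>q\epsilon_w-t\big)>1-\omega .$$

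*If $q\ge\frac2{\epsilon_w^2}\log\frac1\omega$, then $\mathbb P\big(\zeta^T(u+\delta^w)>\zeta^Tx\big)>1-2\omega$.*

Since $q\le d$, the post-poisoning condition $q>\frac1{\epsilon_w}\sqrt{2d\log\frac1\omega}$ of [1] implies ours. The theorem thus gives both [1, Theorem 4.1] and [1, Theorem 4.3].

**Remark 4.2** (The shift). The proofs in [1] assume that flipping a sign changes $\zeta^Tx$ by at most $1$, but it can change it by $2$. For $x=\mathbf 1$, $q=d\to\infty$ and $\omega=e^{-8}$, the probability that $\zeta^Tx\ge\sqrt{\frac d2\log\frac1\omega}=2\sqrt d$ tends to about $0.023$, which exceeds $\omega$. The shift restores the printed constant. For the unshifted score $\zeta^Tz$, our proof gives the tail bound $e^{-t^2/(2q)}$ in place of $e^{-2t^2/q}$. All orders of magnitude are then unchanged, and the printed post-poisoning constants still hold when $q\le d/4$.

### 4.2 Universal Version

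Let $Q$ be any law of pairs $(x,u)$, such as the data distribution or the uniform law on a dataset. Given $t>0$, the sum of the two error rates of a fixed key is

$$\operatorname{err}_Q(\zeta)=Q\big(s(x)\ge t\big)+Q\big(s(u+\delta^w)\le q\epsilon_w-t\big).$$

**Theorem 4.3** (Universal watermarking). *Let $\beta=e^{-2t^2/q}$.*

1. *For every $\gamma>0$, a random key has $\operatorname{err}_Q(\zeta)<\gamma$ with probability greater than $1-2\beta/\gamma$.*
2. *Some key has $\operatorname{err}_Q(\zeta)<2\beta$.*
3. *On any $N$ given pairs, a random key makes no error with probability greater than $1-2N\beta$.*

**Remark 4.4.** The finite-sample statements of [1] follow by choosing $t$; see Appendix B. Taking $Q$ to be the data distribution gives the distributional guarantee directly, without the condition $N=\Omega(d)$. We therefore neither use nor reprove the VC bound [1, Theorem 4.15], which serves there as the step from sample to distribution. Applying part 1 to both laws gives one key that works for the sample and for the distribution.

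## 5 Soundness of Poisoning under Watermarking

The model is that of [1]. The labels are $y\in\{-1,1\}$ and the loss is $\mathcal L(v,y)=\log(1+e^{-yv})$. A network with $L\ge2$ layers and widths $d_1\ge d,\ d_2,\dots,d_L=1$ is $F=z^L$, where

$$z^1=W^1x+b^1,\qquad z^{l+1}=W^{l+1}\,d_l^{-1/2}\operatorname{ReLU}(z^l)+b^{l+1}.$$

Let $\|W\|_{1,\infty}$ be the largest $\ell_1$ norm of a row of $W$, that is, of the weights entering one neuron [11, 13].

**Definition 5.1** (Optimal classifier). Fix any class $\mathcal H$ of such networks. For a dataset $S$, let $F_S^*$ be any minimizer of $\widehat{\mathcal R}(S,\cdot)$ over $\mathcal H$. As in [1], minimizers are assumed to exist.

Let $S'=\{(x_i',y_i)\}_{i=1}^N$ be an i.i.d. sample from $\mathcal D'$, and let $T=\{(u_i,y_i)\}_{i=1}^N$. In the notation of [1], $T$ is $S'$ or $S'|_{\mathcal P}$, according to the scheme. Write $T+v$ for $T$ with $v$ added to every input. Let $\eta$ be uniform on $\{\pm\epsilon_w\}^{\mathcal W}$ and zero on $\mathcal P$.

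Let $K$ and $B$ be numbers such that the two networks $F_T^*$ and $F^*_{T+\delta^w}$ satisfy

$$\frac{\prod_{l=1}^L\|W^l\|_{1,\infty}}{\sqrt{d_2\cdots d_{L-1}}}\le K,\qquad \sup_{z\in[0,1]^d}|F(z)|\le B .$$

These are constants hidden by the $O(\cdot)$ notation in the proof of [1, Theorem 5.2]. They may depend on the sample and on the key. The next two theorems are proved in Appendix A.2.

**Theorem 5.2** (Impact of watermarking). *With probability at least $1-\omega$ over the sample, for both schemes and every key,*

$$\mathcal R(\mathcal D',F^*_{T+\delta^w})\le \mathbb E_\eta\widehat{\mathcal R}(T+\eta,F_T^*)+B\sqrt{\frac{\log(2/\omega)}{2N}}+\frac{4K}{\sqrt d}.$$

**Theorem 5.3** (Main theorem). *Let $0<\omega\le\frac12$, let $\frac2{\epsilon_w^2}\log\frac1\omega\le q\le d$, and put $t=\sqrt{\frac q2\log\frac1\omega}$. Both schemes have the following properties.*

1. *(Detectability.) The thresholds are separated: $t\le q\epsilon_w-t$. For every dataset or distribution $Q$, some key has $\operatorname{err}_Q<2\omega$. For every $\gamma>0$, a random key has $\operatorname{err}_Q<\gamma$ with probability greater than $1-2\omega/\gamma$.*
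2. *(Utility.) With probability at least $1-\omega$ over the sample, every key satisfies*

$$\mathcal R(\mathcal D',F^*_{T+\delta^w})\le \mathbb E_\eta\widehat{\mathcal R}(T+\eta,F_T^*)+B\sqrt{\frac{\log(2/\omega)}{2N}}+5K\epsilon_w\sqrt{\frac{q\log(1/\omega)}{d}}.$$

**Remark 5.4.** The range of $q$ contains the detectable lengths of [1] for both schemes. Part 2 is [1, Theorem 5.2] for the first scheme and [1, Corollary 5.7] for the second, with the terms $\sqrt{L/N}$, $\sqrt{(\log d)/N}$ and $q\epsilon_p/\sqrt d$ removed. The last term carries the same factor $K$ as in [1], so the comparison holds however the weights scale with $d$. The restriction $\omega\le\frac12$ costs nothing, because [1] claims probability $1-2\omega$ or $1-3\omega$.

The conclusion about the attack is immediate.

**Corollary 5.5** (The poison remains effective). *Let $\mathcal D'$ be $(\lambda,\mu)$-effective and let $\mu_0<\mu$. Suppose $d$ and $N$ are so large that the last two terms in Theorem 5.2 sum to at most $\mu-\mu_0$. On the event of that theorem, $\mathbb E_\eta\widehat{\mathcal R}(T+\eta,F_T^*)\le\mu_0$ implies $\mathcal R^{\rm poi}(F^*_{T+\delta^w})\le\lambda$.*

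The smallness of this empirical loss is also presumed in [1, Remark 5.3], and [1, Corollaries 5.5 and 5.8] rely on it.

For completeness we also treat lengths outside the main theorem. The proof is in Appendix A.3.

**Proposition 5.6** (Arbitrary lengths). *Suppose every network in $\mathcal H$ satisfies $\prod_l\max\{1,\|W^l\|_{1,\infty}+\|b^l\|_\infty\}\le M$. Put $\rho=0$ for post-poisoning and $\rho=\epsilon_p$ for poisoning-concurrent watermarking. With probability at least $1-\omega$, for every $q$, every key and every $\epsilon_w\ge0$,*

$$\mathcal R(\mathcal D',F^*_{T+\delta^w})\le \mathbb E_\eta\widehat{\mathcal R}(T+\eta,F_T^*)+\frac{(3\epsilon_w+\rho)K}{\sqrt d}+\Gamma,\qquad \Gamma=M\sqrt{\frac8N\log\frac{2^L(d+1)}{\omega}}.$$

This gives [1, Theorem 5.2 and Corollary 5.7] for all $q\ge1$. Taking $\epsilon_w=0$ gives [1, Theorem 5.6].

**Comparison of the two schemes.** With our key, the schemes need the same length. They differ in the total perturbation, which is $\epsilon_w+\epsilon_p$ for the first and $\max\{\epsilon_w,\epsilon_p\}$ for the second.

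## 6 Conclusion

Detectability follows by averaging one tail bound. Utility follows by comparing the network with its value at the center of the cube. Together these prove the theorem of [1] over a wider range of lengths and with fewer error terms.

**Limitations.** The proof also shows how restrictive the network model is. If $K$ stays bounded as $d$ grows, the networks become nearly constant, and their risk cannot fall much below the entropy of the labels. This limits the theorem of [1] and our version equally. In particular, the model does not explain why long concurrent watermarks destroy the poison in the experiments of [1].

## A Proofs

### A.1 Proofs of Theorems in Section 4

We begin with Hoeffding's argument [14]. Fix $z\in[0,1]^d$ and $a>0$. Since $|z_j-\frac12|\le\frac12$,

$$\mathbb E\,e^{\pm a s(z)}=\prod_{j\in\mathcal W}\cosh\big(a(z_j-\tfrac12)\big)\le\cosh(a/2)^q<e^{qa^2/8}.$$

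Markov's inequality with $a=4t/q$ gives, for either sign,

$$\mathbb P\big(\pm s(z)\ge t\big)<\beta=e^{-2t^2/q}. \tag{2}$$

*Proof of Theorem 4.1.* Here $\beta=\omega$. Apply (2) conditionally on $z=x$ and on $z=u$, and use (1). The condition on $q$ says that $t\le q\epsilon_w-t$. The last claim therefore follows by a union bound, since the shift cancels when two scores are compared. ∎

*Proof of Theorem 4.3.* Integrating (2) against $Q$ and using (1) gives $\mathbb E_\zeta\operatorname{err}_Q(\zeta)<2\beta$. Part 1 is Markov's inequality. Part 2 holds because some key is no worse than the average. Part 3 is part 1 for the uniform law on the $N$ pairs, with $\gamma=1/N$. ∎

### A.2 Proofs of Theorems in Section 5

*Proof of Theorem 5.2.* Put $\kappa=K/\sqrt d$ and $\tilde F=F^*_{T+\delta^w}$. We have $\|Wv\|_\infty\le\|W\|_{1,\infty}\|v\|_\infty$ and $d_1\ge d$, and both ReLU and $\mathcal L(\cdot,y)$ are 1-Lipschitz. Hence, for $F\in\{\tilde F,F_T^*\}$,

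$$|\mathcal L(F(z),y)-\mathcal L(F(z'),y)|\le\kappa\|z-z'\|_\infty. \tag{3}$$

The optimality of $\tilde F$, followed by (3), gives

$$\widehat{\mathcal R}(T+\delta^w,\tilde F)\le\widehat{\mathcal R}(T+\delta^w,F_T^*)\le\mathbb E_\eta\widehat{\mathcal R}(T+\eta,F_T^*)+2\epsilon_w\kappa. \tag{4}$$

Now compare $\tilde F$ with the constant $c=\tilde F(\frac12\mathbf 1)$. In the sup norm, test points are within $\frac12$ of $\frac12\mathbf 1$, and training points are within $\frac12+\epsilon_w$. Also $\mathcal L(c,y)=\log(2\cosh\frac c2)-\frac{cy}2$. Writing $\bar y=\frac1N\sum_i y_i$, we get from (3)

$$\mathcal R(\mathcal D',\tilde F)-\widehat{\mathcal R}(T+\delta^w,\tilde F)\le(1+\epsilon_w)\kappa+\frac c2\,(\bar y-\mathbb Ey). \tag{5}$$

Hoeffding's inequality for i.i.d. variables in $[-1,1]$ states that $\mathbb P(|\bar y-\mathbb Ey|\ge r)\le2e^{-Nr^2/2}$. So $|\bar y-\mathbb Ey|\le\sqrt{2\log(2/\omega)/N}$ with probability at least $1-\omega$. This event involves only the labels, so it serves every key and every network. Add (4) and (5), and use $|c|\le B$ and $1+3\epsilon_w\le4$. ∎

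*Proof of Theorem 5.3.* Part 1 is Theorem 4.3 with $\beta=\omega$; the lower bound on $q$ is the inequality $2t\le q\epsilon_w$. The same lower bound gives

$$5\epsilon_w\sqrt{q\log(1/\omega)}\ge5\sqrt2\,\log(1/\omega)\ge5\sqrt2\,\log2>4,$$

so part 2 follows from Theorem 5.2. ∎

### A.3 Proof of Proposition 5.6

This subsection follows the method of [11]. Write $\operatorname{aco}$ for the absolutely convex hull, and define classes of functions on the cube by

$$G_1=\operatorname{aco}\{1,\ x\mapsto x_j\ (j\in[d])\},\qquad G_{l+1}=\operatorname{aco}(\operatorname{ReLU}\circ G_l).$$

Each class contains the constant $1$. Put $m_l=\max\{1,\|W^l\|_{1,\infty}+\|b^l\|_\infty\}$. By induction and the homogeneity of ReLU, each coordinate of $z^l$ lies in $m_1\cdots m_l\,G_l$. Thus $\mathcal H\subset MG_L$.

Fix the sample and $a>0$, and write $g_i=g(x_i')$. For independent uniform signs $\sigma_i$, put

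$$\Phi(G)=\mathbb E_\sigma\sup_{g\in G}\exp\Big(a\sum_i\sigma_ig_i\Big).$$

**Contraction.** Replacing each $g_i$ by $\phi_i(g_i)$, where $\phi_i$ is 1-Lipschitz and $\phi_i(0)=0$, cannot increase $\Phi$.

It suffices to change one index $i$ with the other signs fixed. Let $A(g)$ be the product of the other exponential factors, and put

$$U=\sup_g A(g)e^{ag_i},\qquad V=\sup_g A(g)e^{-ag_i},\qquad m=\max(U,V).$$

For $g,h\in G$, let $\alpha=A(g)e^{a\phi_i(g_i)}$ and $\alpha'=A(h)e^{-a\phi_i(h_i)}$. Then $\alpha,\alpha'\le m$ and $\alpha\alpha'\le A(g)A(h)e^{a|g_i-h_i|}\le UV$. From $(m-\alpha)(m-\alpha')\ge0$ we get

$$m(\alpha+\alpha')\le m^2+UV=m(U+V).$$

Taking suprema over $g$ and $h$ proves the claim.

**Peeling.** Since $e^{|v|}\le e^v+e^{-v}$, we have $\Phi(\operatorname{aco}G)\le2\Phi(G)$. Each of the $d+1$ generators of $G_1$ contributes at most $e^{a^2N/2}$. Applying contraction to each ReLU gives

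$$\Phi(G_L)\le2^L(d+1)e^{a^2N/2}.$$

**Symmetrization.** Let $f_g(x',y)=\mathcal L(Mg(x'),y)-\log2$, and let $\Delta=\sup_{g\in G_L}\big(\mathcal R(\mathcal D',Mg)-\widehat{\mathcal R}(S',Mg)\big)$. Write $Z_i=(x_i',y_i)$, and let $(Z_i^*)$ be an independent copy of the sample. For $\theta>0$, Jensen's inequality, symmetry and Cauchy–Schwarz give

$$\mathbb Ee^{\theta N\Delta}\le\mathbb E\sup_g e^{\theta\sum_i\sigma_i(f_g(Z_i^*)-f_g(Z_i))}\le\mathbb E\sup_g e^{2\theta\sum_i\sigma_if_g(Z_i)}\le2^L(d+1)e^{2\theta^2M^2N}.$$

The last step uses contraction with $a=2\theta M$ and $\phi_i(v)=(\mathcal L(Mv,y_i)-\log2)/M$. Markov's inequality with $\theta=\Gamma/(4M^2)$ yields $\mathbb P(\Delta\ge\Gamma)\le\omega$.

Finally, $\|u_i+\delta^w-x_i'\|_\infty\le\epsilon_w+\rho$. On the event $\Delta<\Gamma$, inequality (3) gives

$$\mathcal R(\mathcal D',\tilde F)\le\widehat{\mathcal R}(T+\delta^w,\tilde F)+(\epsilon_w+\rho)\kappa+\Gamma,$$

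and (4) completes the proof. ∎

If $M$ is known only after training, apply the bound on $\Delta$ with $M=2^k$ and failure probability $2^{-k-1}\omega$ for every $k\ge0$. This changes only the dependence on $M$.

## B The Numerical Detection Bounds of [1]

Let $\omega\le\frac12$. Each row below follows by substituting $t$ into $\beta=e^{-2t^2/q}$ and using $q\le d$.

| Statement in [1] | Lower bound on $q$ | $t/(q\epsilon_w)$ | Consequence | Apply |
|---|---|---|---|---|
| Corollary 4.6 | $\frac2{\epsilon_w}\sqrt{2d\log\frac1\omega}$ or $\frac8{\epsilon_w^2}\log\frac1\omega$ | $1/4$ | $\beta\le\omega$ | (1), (2) |
| Proposition 4.7 | $\frac{2+\epsilon_p}{\epsilon_w}\sqrt{\frac d2\log\frac{2N}\omega}$ | $1/2$ | $2N\beta\le\omega$ | Theorem 4.3(3) |
| Corollary 4.8 | $\frac4{\epsilon_w}\sqrt{\frac d2\log\frac{2N}\omega}$ | $1/4$ | $2N\beta\le\omega$ | Theorem 4.3(3) |
| Theorem 4.9 | $\frac2{\epsilon_w}\sqrt{2d\log\frac1\omega}$ | $1/4$ | $2\beta\le2\omega$ | Theorem 4.3(2) |
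| Proposition 4.11 | $\frac4{\epsilon_w^2}\log\frac N\omega$ | $1/2$ | $2N\beta\le2\omega^2/N\le\omega$ | Theorem 4.3(3) |
| Corollary 4.12 | $\frac9{\epsilon_w^2}\log\frac N\omega$ | $1/3$ | $2N\beta\le2\omega^2/N\le\omega$ | Theorem 4.3(3) |
| Theorem 4.13 | $\frac9{2\epsilon_w^2}\log\frac1\omega$ | $\sqrt2/3$ | $2\beta\le2\omega^2\le\omega$ | Theorem 4.3(2) |

In the last row, multiply the key by $3+2\sqrt2$ and keep $\delta^w$ unchanged. The gap between the thresholds then becomes the printed $q\epsilon_w/3$. The two propositions only compare scores, so the shift does not affect them.

Theorems 4.9 and 4.13 of [1] allow any key distribution for the given dataset. We take the point mass at the key from Theorem 4.3(2), which succeeds with probability one. The uniform key used in [1] cannot give their failure probability, which is exponentially small in $N$: if all examples are equal, they all fail together.

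**Balanced keys.** For even $q$, the shift can be avoided almost for free by choosing a uniformly random key with $q/2$ signs of each kind. Then $s(z)=\zeta^Tz$. Serfling's inequality [15] states that the mean of $n$ draws without replacement from $q$ numbers in $[0,1]$ exceeds their overall mean by $r$ or more with probability at most $\exp\big(-2nr^2/(1-\frac{n-1}q)\big)$. With $n=q/2$ and $r=t/q$, this bounds each tail in (2) by $e^{-2t^2/(q+2)}$.

**Unclipped poisons.** If $x'$ may leave the cube by $\epsilon_p$, the proofs apply with radius $\frac12+\epsilon_p$ in place of $\frac12$. Only the constants change.
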